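\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A Short Proof of the Limit Theorem for the
Forgetting Factor Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Kazi, Adams and Cohen that
the Fourier transforms underlying their forgetting factor periodogram are
asymptotically independent and complex normal. The proof rests on the fact
that a forgetting taper is monotone and bounded by one. Boundedness disposes
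of all higher-order cumulants in one inequality, and monotonicity gives the
covariances. No limit theorem for time series is quoted. The argument also
yields more than the original theorem: the forgetting factors need only tend
to one, at any rate. For increasing forgetting factors, we show that this
condition cannot be weakened.
\end{abstract}

\noindent{\it Keywords:} Spectral density function, online estimation,
cumulants, monotone tapers

\section{Introduction}

When a time series arrives as a stream, an estimate of its spectral density
function (SDF) has to be revised with every observation, and it has to be
able to let go of data that no longer describe the process. \emph{Forgetting
factors} serve both purposes, by discounting a running summary each time a new
value is added to it. \citet{kazi} apply this idea to the discrete Fourier
transform to obtain the \emph{forgetting factor periodogram} (FFP), and use it
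for online Whittle estimation. The justification is their Theorem~1: for a
stationary process with summable cumulants, and forgetting factors that
increase to one quickly enough, the FFP has the same limiting distribution as
the ordinary periodogram.

Limit theorems of this kind have a long history, which includes narrow
band-pass filters \citep{rosenblatt} and discounted sums of independent
variables \citep{gerber}. The standard treatment of tapered Fourier transforms
by cumulants is that of \citet[Chapter~4]{brillinger2001}, where the taper is
a fixed shape stretched over the sample. More general sequences of tapers are
treated by \citet{brillinger1982} and \citet{grainger}, under conditions on
the Fourier transforms of the tapers. \citet{kazi} adapt the argument in
Brillinger's book, deriving an asymptotic formula for the joint cumulants of
every order through three lemmas and a proposition.

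In this paper, we show that no such formula is needed. We keep Brillinger's
starting point, which writes a cumulant as a sum over lags, and replace
everything that follows by three elementary inequalities for the product of
two taper weights. The tools themselves are classical. Summation by parts is
Abel's, bounding cumulants by absolute sums is a familiar device, and finding
a limiting variance from lagged products of weights is standard in time series
regression \citep{grenander}; see also \citet[Lemma~A.3]{peligrad}. Our
contribution is to observe how little remains to be done once they are applied
to a monotone taper.

In Section~\ref{sect:ffp}, we recall the estimator and describe the result. In
Section~\ref{sect:compare}, we identify the steps that have been removed. The
formal statement and its complete proof are in Appendix~\ref{app:proof}, and
Appendix~\ref{app:sharp} shows that the condition on the forgetting factors is
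sharp.

\section{Forgetting Factor Periodogram}
\label{sect:ffp}

\subsection{The forgetting taper}

Let $\{X_t\}_{t\in\Z}$ be a real-valued, zero-mean stationary process with
absolutely summable autocovariances $s_u=\E[X_uX_0]$ and SDF
\[
  S(f)=\sum_{u\in\Z}s_ue^{-i2\pi fu}.
\]
Take deterministic forgetting factors $\lambda_1,\lambda_2,\ldots\in(0,1]$. At
time $T$, the observation $X_t$ receives the weight
\[
  h_t=h_{T,t}=\prod_{s=t}^{T-1}\lambda_s,\qquad t=1,\ldots,T,
\]
where an empty product is one. We set $h_t=0$ for all other integers $t$, and
unrestricted sums over $t$ run over $\Z$. Write
\[
  J_T(f)=\sum_t h_tX_te^{-i2\pi ft},\qquad
  C_T=\sum_t h_t^2,\qquad
  Z_T(f)=C_T^{-1/2}J_T(f).
\]
The FFP is $\widehat S_T(f)=|Z_T(f)|^2$, and the choice $\lambda_t\equiv1$
gives the ordinary periodogram. Older observations are discounted more often
than recent ones, so
\begin{equation}
  0\le h_1\le h_2\le\cdots\le h_T=1.
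  \label{eq:monotone}
\end{equation}

\subsection{Limiting distribution}

Suppose that the cumulants of $\{X_t\}$ are summable and that $\lambda_t\to1$.
Theorem~\ref{thm:main} in Appendix~\ref{app:proof} shows that, if
$|f_1|,\ldots,|f_K|$ are distinct points of $(0,1/2)$, then
\[
  Z_T(f_j)\longrightarrow\mathcal{CN}(0,S(f_j)),\qquad j=1,\ldots,K,
\]
jointly in distribution, with independent limits. Here
$\mathcal{CN}(0,\sigma^2)$ is the law of a complex variable whose real and
imaginary parts are independent $\mathcal N(0,\sigma^2/2)$. Taking squared
moduli, the ordinates $\widehat S_T(f_j)$ converge to independent exponential
variables with means $S(f_j)$, which is the approximation behind the Whittle
likelihood.

This contains Theorem~1 of \citet{kazi}. They place the same assumption on the
process, and require in addition that $\lambda_t$ is increasing with
$1-\lambda_t^2=o(t^{-\gamma})$ for some $\gamma>1$. Their statement asks only
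that the frequencies be distinct, but it has to be read as excluding opposite
pairs, and their proof does take all frequencies in $(0,1/2)$. Indeed,
$Z_T(-f)=\overline{Z_T(f)}$, so independence fails for such a pair whenever
$S(f)>0$. To cover every case, Theorem~\ref{thm:main} gives the joint limit at
arbitrary frequencies.

\section{Comparison with the Existing Proof}
\label{sect:compare}

The proof of \citet{kazi} evaluates each cumulant asymptotically. It removes
the lags from a product of $k$ weights by induction and telescoping,
introduces and truncates the $k$th-order cumulant spectrum, and shows that the
remainder is $o(T)$. However, for $k\ge3$ all that matters is that the
normalised cumulant vanishes. An upper bound is enough for this, and we get
one by discarding all but two of the $k$ weights.

The second saving comes from measuring every sum against $C_T$ instead of $T$.
A remainder of size $o(T)$ is useful only once $C_T$ is known to be of order
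$T$. The original proof uses the rate assumption to establish this, and uses
it again to compare the transform of the squared taper with the Dirichlet
kernel. We make no comparison with the rectangular taper, so both estimates
disappear along with the rate assumption.

Under that assumption, one could instead approximate $J_T(f)$ by the untapered
transform and quote the classical limit theorem. This leaves the cumulant
calculation to the quoted result and adds an approximation step. The proof
below needs neither, and includes the classical theorem as the case
$\lambda_t\equiv1$.

Removing the rate also matters for interpretation. The rate makes
$\sum_t(1-\lambda_t)$ finite, so $h_{T,1}\ge\prod_{s\ge1}\lambda_s>0$ and the
first observation is never forgotten. Our proof uses only \eqref{eq:monotone}
and $C_T\to\infty$. It therefore also covers the fixed forgetting factor taper
$h_t=\lambda^{T-t}$, when $\lambda\to1$ and $T\to\infty$ at any relative
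speed. As in the original theorem, forgetting factors chosen from the data are
not covered.

\appendix

\section{Asymptotic Normality under Forgetting}
\label{app:proof}

The only probabilistic limit theorem we use is the method of moments, together
with the Cram\'er--Wold device \citep[Theorems 30.2 and 29.4]{billingsley}. In
terms of cumulants it reads as follows. If zero-mean random vectors in $\R^d$
have moments of all orders, their covariance matrices tend to $\Sigma$, and
each of their joint cumulants of order $k\ge3$ tends to zero, then they
converge in distribution to $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ may be
singular.

\begin{assumption}
\label{ass:ff}
The forgetting factors satisfy $\lambda_t\to1$ as $t\to\infty$.
\end{assumption}

With or without this assumption, the Cauchy--Schwarz inequality gives
\begin{equation}
  \sum_t h_th_{t+u}\le C_T,\qquad u\in\Z.
  \label{eq:cs}
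\end{equation}

\begin{lemma}
\label{lem:taper}
Under Assumption~\ref{ass:ff}, $C_T\to\infty$. Moreover, for each $u\in\Z$ and
each complex $z$ with $|z|=1$,
\[
  \frac1{C_T}\sum_t h_th_{t+u}z^t\longrightarrow\ind\{z=1\}
  \qquad\text{as }T\to\infty.
\]
\end{lemma}

\begin{proof}
For every fixed $m\ge1$ we have
$h_{T,T-m}=\lambda_{T-m}\cdots\lambda_{T-1}\to1$, and so $C_T\to\infty$.

For $z=1$, combine \eqref{eq:cs} with the following consequence of
\eqref{eq:monotone}:
\[
  \sum_t h_th_{t+u}=\sum_t h_th_{t+|u|}
  \ge\sum_{t\le T-|u|}h_t^2\ge C_T-|u|.
\]
For $z\ne1$, note that by \eqref{eq:monotone} the sequence $a_t=h_th_{t+u}$
rises monotonically from $0$ to at most $1$ and then drops to $0$, where it
stays. Hence
\[
  |1-z|\,\Bigl|\sum_t a_tz^t\Bigr|
  =\Bigl|\sum_t(a_t-a_{t-1})z^t\Bigr|\le2.
\]
In both cases the claim follows on dividing by $C_T$.
\end{proof}

\begin{assumption}
\label{ass:process}
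The process $\{X_t\}$ is real-valued, with zero mean and finite moments of all
orders. For every $k\ge2$ and $u=(u_1,\ldots,u_{k-1})\in\Z^{k-1}$, the cumulant
$c_k(u)=\cum(X_{t+u_1},\ldots,X_{t+u_{k-1}},X_t)$ does not depend on $t$, and
\[
  B_k=\sum_{u\in\Z^{k-1}}|c_k(u)|<\infty.
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:ff} and~\ref{ass:process} hold, and fix
$f_1,\ldots,f_K\in\R$. As $T\to\infty$, the vector
$(Z_T(f_1),\ldots,Z_T(f_K))$ converges in distribution to a zero-mean vector
$(G_1,\ldots,G_K)$ with jointly Gaussian real and imaginary parts, and
\begin{equation}
  \E[G_jG_l]=S(f_j)\ind\{f_j+f_l\in\Z\},\qquad
  \E[G_j\overline{G_l}]=S(f_j)\ind\{f_j-f_l\in\Z\}.
  \label{eq:limit}
\end{equation}
In particular, if $|f_1|,\ldots,|f_K|$ are distinct points of $(0,1/2)$, then
the $G_j$ are independent $\mathcal{CN}(0,S(f_j))$ random variables.
\end{theorem}

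\begin{proof}
Take $k\ge2$ and $g_1,\ldots,g_k\in\R$, and put
$z=e^{-i2\pi(g_1+\cdots+g_k)}$. Expanding by multilinearity, and writing the
$k$ time indices as $t+u_1,\ldots,t+u_{k-1},t$, we obtain
\begin{multline}
  \cum\{Z_T(g_1),\ldots,Z_T(g_k)\}\\
  =C_T^{1-k/2}\sum_{u\in\Z^{k-1}}c_k(u)\,e^{-i2\pi\sum_{j<k}g_ju_j}
  \biggl[\frac1{C_T}\sum_t h_th_{t+u_1}\cdots h_{t+u_{k-1}}z^t\biggr].
  \label{eq:cum}
\end{multline}
All weights lie in $[0,1]$, so keeping only the first two and applying
\eqref{eq:cs} shows that the bracket has modulus at most $1$. For $k\ge3$, the
cumulant therefore has modulus at most $B_kC_T^{1-k/2}$, which tends to zero.
For $k=2$ we have $c_2(u)=s_u$, and Lemma~\ref{lem:taper} with dominated
convergence gives
\[
  \E[Z_T(g_1)Z_T(g_2)]\longrightarrow S(g_1)\ind\{g_1+g_2\in\Z\}.
\]

Since $\overline{Z_T(f)}=Z_T(-f)$, the real and imaginary parts of the
$Z_T(f_j)$ are fixed linear combinations of the $Z_T(\pm f_j)$. They thus have
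zero means, convergent covariances and higher cumulants that tend to zero. The
method of moments gives a Gaussian limit satisfying \eqref{eq:limit}.

If the $|f_j|$ are distinct points of $(0,1/2)$, then $f_j+f_l$ is never an
integer, and $f_j-f_l$ is an integer only for $j=l$. The second moments
\eqref{eq:limit}, which determine the Gaussian law, are then those of
independent $\mathcal{CN}(0,S(f_j))$ variables.
\end{proof}

\section{Necessity of the Condition on the Forgetting Factors}
\label{app:sharp}

Assumption~\ref{ass:ff} was used only to show that $C_T\to\infty$. The
following result, which plays no part in the proof above, shows that this
divergence is necessary.

\begin{proposition}
Let the $X_t$ be independent and uniform on $\{-1,1\}$, so that
Assumption~\ref{ass:process} holds. If $Z_T(f)$ has a Gaussian limit in
distribution for some $f$, then $C_T\to\infty$. If, in addition, $\lambda_t$
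is non-decreasing, then $\lambda_t\to1$.
\end{proposition}

\begin{proof}
The bound $B_kC_T^{1-k/2}$ on \eqref{eq:cum} holds for all $k\ge2$ and any
forgetting factors, and $C_T\ge1$. Each moment of the real and imaginary parts
of $Z_T(f)$ is therefore bounded in $T$. By uniform integrability, their
moments and cumulants converge to those of the Gaussian limit. The fourth
cumulant of $X_t$ is $-2$ and $h_T=1$, so
\[
  \frac{2}{C_T^2}\le\frac{2}{C_T^2}\sum_t h_t^4
  =\bigl|\cum\{Z_T(f),Z_T(f),Z_T(-f),Z_T(-f)\}\bigr|\longrightarrow0.
\]
Thus $C_T\to\infty$. If $\lambda_t$ were non-decreasing with limit
$\lambda<1$, we would have $h_t\le\lambda^{T-t}$ and hence
$C_T\le1/(1-\lambda^2)$, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995), \emph{Probability and Measure}, 3rd edn, Wiley,
New York.

\bibitem[Brillinger(1982)]{brillinger1982}
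Brillinger, D. R. (1982), `Asymptotic normality of finite Fourier transforms
of stationary generalized processes', \emph{Journal of Multivariate Analysis}
\textbf{12}, 64--71.

\bibitem[Brillinger(2001)]{brillinger2001}
Brillinger, D. R. (2001), \emph{Time Series: Data Analysis and Theory}, SIAM,
Philadelphia.

\bibitem[Gerber(1971)]{gerber}
Gerber, H. U. (1971), `The discounted central limit theorem and its
Berry--Esseen analogue', \emph{The Annals of Mathematical Statistics}
\textbf{42}, 389--392.

\bibitem[Grainger et~al.(2023)]{grainger}
Grainger, J. P., Rajala, T. A., Murrell, D. J. \& Olhede, S. C. (2023),
`Spectral estimation for point processes and random fields',
arXiv:2312.10176.

\bibitem[Grenander \& Rosenblatt(1957)]{grenander}
Grenander, U. \& Rosenblatt, M. (1957), \emph{Statistical Analysis of
Stationary Time Series}, Wiley, New York.

\bibitem[Kazi et~al.(2025)]{kazi}
Kazi, S. H., Adams, N. \& Cohen, E. A. K. (2025), `Online spectral density
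estimation', arXiv:2511.11296.

\bibitem[Peligrad \& Utev(2006)]{peligrad}
Peligrad, M. \& Utev, S. (2006), `Central limit theorem for stationary linear
processes', \emph{The Annals of Probability} \textbf{34}, 1608--1622.

\bibitem[Rosenblatt(1961)]{rosenblatt}
Rosenblatt, M. (1961), `Some comments on narrow band-pass filters',
\emph{Quarterly of Applied Mathematics} \textbf{18}, 387--393.

\end{thebibliography}

\end{document}
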